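# Stable Uniqueness of the Myerson-Taylor Index for a Single Graph Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Myerson-Taylor index explains a prediction of a graph neural network by scoring groups of at most $k$ nodes. Bui et al. (2024) justify it by five axioms, including linearity, imposed on the space of all set functions. We strengthen their theorem in two ways. First, three axioms, imposed on one fixed model and the connected subgraphs of one input, already determine the index. No linearity or null-player axiom is needed, and the five-axiom theorem follows. The gain is strict, because the five axioms lose uniqueness on message-passing models of bounded depth. Second, our characterization is stable. When the axioms hold approximately, we determine the worst-case error of the top-order scores, exactly on forests and complete graphs and within a factor $2^k$ on every graph. We also characterize the index on weighted networks by Myerson's edge fairness, and show that this axiom can amplify errors exponentially.

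## 1. Introduction

A common way to explain a graph neural network (GNN) is to remove nodes from its input and summarize the changes in its output. Many summaries are possible, and axioms are used to choose among them. The Shapley value (Shapley, 1953) is the classical choice for single nodes. Bui et al. (2024) introduced the Myerson-Taylor index, which also scores groups of nodes and evaluates the network only on connected subgraphs. Their main theorem singles it out by linearity, a restricted null-player property, coalitional fairness, interaction distribution and component efficiency. This guarantee has three limitations.

*First*, it constrains the explanations of all set functions at once. A user holds one trained network, and most set functions cannot be realized by its architecture.

*Second*, it is an exact statement. Scores produced by sampling or by a surrogate need not obey the axioms exactly, and the theorem then gives no information.

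*Finally*, it does not use Myerson's original fairness axiom. Bui et al. verify a higher-order version of that axiom but derive no characterization from it. They leave weighted network games as a direction for research.

**Proposed work.** We fix one model and compare its explanations on the connected subgraphs of the input. Efficiency, balanced interactions and locality then force the Myerson-Taylor index (Theorem 5.1). This implies the five-axiom theorem (Proposition 5.2). It also applies to bounded-depth models, on which the five axioms have other solutions (Proposition 5.3).

We then express the error of an arbitrary explainer through its violations of the three axioms, which gives a stability theorem with matching lower bounds (Theorem 6.1). For fixed $k$, violations of balance are amplified by $O(\log n)$ on a path with $n$ nodes and by $O(n^k)$ on any graph. Edge fairness also characterizes the index, including on weighted networks (Theorem C.1), but its amplification can be exponential in $n$ (Proposition C.2).

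## 2. Related Work

**Explainability for GNN models.** The closest work is Bui et al. (2024), whose axioms combine those of Sundararajan et al. (2020) and Selçuk and Suzuki (2014). Muschalik et al. (2025) show that a GNN with a linear readout has no interactions beyond its receptive fields. We use a version of this observation for node deletion. Heidari and Rabusseau (2026) approximate Myerson values and interactions with tensor-network surrogates.

**Cooperative game theory.** The standard axiomatizations of interaction indices assume linearity (Grabisch and Roubens, 1999; Sundararajan et al., 2020; Tsai et al., 2023). For individual players, characterizations from a single game are classical. Myerson used fairness (1977) and balanced contributions (1980); see also Hart and Mas-Colell (1989) and Neyman (1989). Jackson and Wolinsky (1996) and Slikker (2007) treat network games, and Huettner (2026) treats networks with externalities.

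For $k=1$, Theorems 5.1 and C.1 reduce to these results of Myerson and of Jackson and Wolinsky, and our uniqueness proofs extend Myerson's argument from nodes to groups. Approximate axioms have been studied in decision theory (Chambers and Echenique, 2025). We know of no earlier version of Theorem 6.1 or Proposition C.2, even for $k=1$.

## 3. Preliminaries

Fix a graph $G=(V,E)$ with $n$ nodes and an order $1\le k\le n$. A *model* is a function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$, where $f(T)$ is the output on the induced subgraph $G[T]$. Let $\mathcal C$ be the family of nonempty connected node sets, and let $\zeta(U)$ be the set of components of $G[U]$. Throughout, $S$ is a nonempty set of at most $k$ nodes, and $A,B$ are sets of exactly $k$ nodes.

**Dividends.** Let $u_T(U)=\mathbf 1[T\subseteq U]$. Every set function has a unique expansion $X=\sum_T\widehat X(T)u_T$, whose coefficients are called dividends. The function $X$ vanishes on all sets not containing a given set $K$ if and only if $\widehat X$ does. The joint effect of removing the nodes of $S$ is
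$$
\nabla_SX(U)=\sum_{W\subseteq S}(-1)^{|W|}X(U\setminus W)=\sum_{S\subseteq T\subseteq U}\widehat X(T).\tag{1}
$$

**Graph restriction.** Put $X|_E(U)=\sum_{C\in\zeta(U)}X(C)$, and call $X$ *componentwise* if $X=X|_E$. We write $a_T$ for the dividends of $f|_E$.

**The Myerson-Taylor index.** Order $V$ uniformly at random. Let $U_A$ consist of $A$ and the nodes that precede every node of $A$. Then
$$
\Pr(T\subseteq U_A)=\binom{|T|}{k}^{-1}\qquad\text{for }T\supseteq A.\tag{2}
$$

**Definition 3.1** (Myerson-Taylor index; Bui et al., 2024). Set $\Psi_S(f)=\nabla_S(f|_E)(S)$ for $|S|<k$, and $\Psi_A(f)=\mathbb E[\nabla_A(f|_E)(U_A)]$.

The set $U_A\setminus A$ equals a given $T\subseteq V\setminus A$ with probability $\frac kn\binom{n-1}{|T|}^{-1}$, so this is the original formula. By (1) and (2),
$$
\Psi_S(f)=\sum_Ta_Tw_S(T),\qquad
w_S(T)=\begin{cases}\mathbf 1[S=T]&\text{if }|S|<k,\\ \mathbf 1[S\subseteq T]\big/\binom{|T|}{k}&\text{if }|S|=k.\end{cases}\tag{3}
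$$
Here $w_S(T)=0$ whenever $S\not\subseteq T$, and $\sum_Sw_S(T)=1$ for every nonempty $T$.

## 4. Graph Explainer for a Single Model

From now on the model $f$ is fixed and arbitrary.

**Definition 4.1** (Explainer). An explainer $I$ assigns a real score $I_S(U)$ to each pair $S\subseteq U\in\mathcal C$. For a general $U\subseteq V$, we put $I_S(U)=I_S(C)$ if $S\subseteq C\in\zeta(U)$, and $I_S(U)=0$ if no component of $U$ contains $S$.

Thus a disconnected input is explained one component at a time. This convention is part of our hypotheses; it is automatic under the five axioms (Proposition 5.2). The explanation of the original input consists of the scores $I_S(V)$.

Applying the Myerson-Taylor index to each $G[U]$ gives the *Myerson-Taylor explainer*
$$
\Psi_S(f;U)=\sum_{T\subseteq U}a_Tw_S(T).
$$

## 5. Axiomatic Justification

Each of the following axioms is a system of equations for the one model $f$. The axioms of Bui et al. are recalled in Appendix A.

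**Axiom 1** (Efficiency - **EF**). For every $U\in\mathcal C$, we have $\sum_{S\subseteq U}I_S(U)=f(U)$.

**Axiom 2** (Balanced Interactions - **BI**). For every $U\in\mathcal C$ and $A,B\subseteq U$, we have $\nabla_BI_A(U)=\nabla_AI_B(U)$.

This says that two groups have equal effects on each other's scores. Call $A$ and $B$ *neighbors via $ij$* if $A\setminus B=\{i\}$, $B\setminus A=\{j\}$ and $ij\in E$. For neighbors, **BI** reads
$$
I_A(U)-I_A(U\setminus j)=I_B(U)-I_B(U\setminus i).\tag{4}
$$
For $k=1$, this is Myerson's axiom of balanced contributions.

**Axiom 3** (Locality - **LO**). If $|S|<k$ and $S\subseteq U\in\mathcal C$, then $I_S(U)=I_S(S)$.

Locality plays the role of interaction distribution: effects that involve the surroundings of a group are reported only at the top order.

**Theorem 5.1** (Uniqueness). *For every graph, order and model, the Myerson-Taylor explainer satisfies* **EF**, **BI** *and* **LO**. *No other explainer does, even if* **BI** *is required only for neighbors.*

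These axioms are not a subset of the earlier five. They follow from them model by model, so Theorem 5.1 implies the earlier theorem.

**Proposition 5.2** (Comparison). *Let $\mathcal I$ satisfy the five axioms of Appendix A on $G$. For a model $f$, put $f^U(T)=f|_E(T\cap U)$. Then $I_S(U)=\mathcal I_S(f^U)$ is an explainer that satisfies* **EF**, **BI** *and* **LO**, *and $I_S(V)=\mathcal I_S(f)$.*

To see what is gained, let $N^U_\ell(v)$ be the ball of radius $\ell$ about $v$ in $G[U]$. Let $\mathcal M_\ell$ be the linear space of models with
$$
f|_E(U)=\sum_{v\in U}g_v\big(N^U_\ell(v)\big)
$$
for some functions $g_v$. It includes the networks that run $\ell$ rounds of message passing from the node features and then add up the node outputs.

**Proposition 5.3** (Bounded depth). *Let $k\le2\ell$. The five axioms, imposed on $\mathcal M_\ell$, determine the Myerson-Taylor index on $\mathcal M_\ell$ if and only if $\mathcal M_\ell$ contains every model.*

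For pairwise explanations, the five axioms therefore lose uniqueness as soon as the depth restricts the model at all. Theorem 5.1 holds for each model separately, and hence on every class of models. The proofs are in Appendix B.

## 6. Stability Analysis

The *defects* of an explainer are the set functions
$$
\eta=\sum_SI_S-f|_E,\qquad
\beta_{A,B}=\nabla_BI_A-\nabla_AI_B,\qquad
\tau_S=I_S-I_S(S)\,u_S\quad(|S|<k).
$$
We call the explainer *$\varepsilon$-consistent*, for $\varepsilon=(\varepsilon_1,\varepsilon_2,\varepsilon_3)$, if for all $U\in\mathcal C$ and all $A,B$,
$$
|\eta(U)|\le\varepsilon_1,\qquad|\beta_{A,B}(U)|\le\varepsilon_2,\qquad\sum_{|S|<k}|\tau_S(U)|\le\varepsilon_3.
$$
When $k=1$ we take $\varepsilon_3=0$.

Three constants, independent of the model, control the error. Let $\lambda_S$ be the maximum of $\Psi_S(h)$ over models with $|h|\le1$. Let $\mu_S$ be the same maximum over those $h$ that also vanish on singletons. Finally, let
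$$
\kappa_A=\sum_{B\ne A}\Pr\big(A\cup B\text{ lies in one component of }U_A\big).
$$

**Theorem 6.1** (Stable uniqueness). *Fix any graph, order and model.*

*(i) Every $\varepsilon$-consistent explainer satisfies*
$$
\begin{aligned}
|I_S(V)-\Psi_S(f)|&\le\lambda_S\varepsilon_1+(\mu_S+1)\varepsilon_3&&\text{for }|S|<k,\\
|I_A(V)-\Psi_A(f)|&\le\lambda_A\varepsilon_1+\kappa_A\varepsilon_2+\mu_A\varepsilon_3&&\text{for }|A|=k.
\end{aligned}
$$

*(ii) For every $A$ and $\varepsilon$, some $\varepsilon$-consistent explainer has*
$$
I_A(V)-\Psi_A(f)=\lambda_A\varepsilon_1+c\,\kappa_A\varepsilon_2+\mu_A\varepsilon_3,
$$
*where $c=2^{-k}$. We can take $c=1$ if $k=1$, or if $\mathcal C$ is closed under nonempty intersections, as it is for forests and complete graphs.*

**Proposition 6.2** (Size of the constants). *On every graph,*
$$
\mu_S\le\lambda_S\le2^{|S|-1}\Big(1+\min_{i\in S}\deg i\Big),\qquad
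\kappa_A\le\binom{n+k}{2k}\Big/\binom nk-1.
$$
*The bound on $\kappa_A$ is attained on the complete graph. On a path, $\kappa_A\le(4e)^k\lceil\log_2n\rceil$.*

The largest possible $\kappa_A$ is therefore $(n-1)/2$ for $k=1$ and $(n+1)(n+2)/12-1$ for $k=2$.

Neighboring pairs suffice for uniqueness, but Theorem 6.1 assumes approximate balance for all pairs. This is necessary: if only (4) holds approximately, the error can be exponential in $n$. The same is true of edge fairness (Proposition C.2).

## 7. Conclusion

The Myerson-Taylor index is determined by three axioms on a single model, and explainers that nearly obey them are close to it. The guarantee applies to any architecture and contains the five-axiom theorem.

**Limitation and future work.** Our results justify the index but do not make it cheaper to compute, since the axioms involve all connected subgraphs. This family cannot be reduced (Proposition C.3). For $k\ge2$ on general graphs, a factor $2^k$ remains between the bounds in Theorem 6.1.

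## References

- Bui, N., Nguyen, H. T., Nguyen, V. A., and Ying, R. Explaining graph neural networks via structure-aware interaction index. *ICML*, 2024. arXiv:2405.14352.
- Chambers, C. P. and Echenique, F. Decision theory and the "almost implies near" phenomenon. arXiv:2502.07126, 2025.
- Fabila-Monroy, R., Flores-Peñaloza, D., Huemer, C., Hurtado, F., Urrutia, J., and Wood, D. R. Token graphs. *Graphs Combin.*, 28, 2012.
- Grabisch, M. and Roubens, M. An axiomatic approach to the concept of interaction among players in cooperative games. *Int. J. Game Theory*, 28, 1999.
- Hart, S. and Mas-Colell, A. Potential, value, and consistency. *Econometrica*, 57, 1989.
- Heidari, F. and Rabusseau, G. TN-SHAP-G: Graph-structured tensor network surrogates for Shapley values and interactions. arXiv:2606.01540, 2026.
- Huettner, F. Balanced contributions in networks and games with externalities. arXiv:2604.13794, 2026.
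- Jackson, M. O. and Wolinsky, A. A strategic model of social and economic networks. *J. Econ. Theory*, 71, 1996.
- Muschalik, M., Fumagalli, F., et al. Exact computation of any-order Shapley interactions for graph neural networks. *ICLR*, 2025.
- Myerson, R. B. Graphs and cooperation in games. *Math. Oper. Res.*, 2, 1977.
- Myerson, R. B. Conference structures and fair allocation rules. *Int. J. Game Theory*, 9, 1980.
- Neyman, A. Uniqueness of the Shapley value. *Games Econ. Behav.*, 1, 1989.
- Owen, G. Values of graph-restricted games. *SIAM J. Algebraic Discrete Methods*, 7, 1986.
- Selçuk, Ö. and Suzuki, T. An axiomatization of the Myerson value. *Contrib. Game Theory Manag.*, 7, 2014.
- Shapley, L. S. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.
- Slikker, M. Bidding for surplus in network allocation problems. *J. Econ. Theory*, 137, 2007.
- Sundararajan, M., Dhamdhere, K., and Agarwal, A. The Shapley Taylor interaction index. *ICML*, 2020.
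- Tsai, C.-P., Yeh, C.-K., and Ravikumar, P. Faith-Shap: The faithful Shapley interaction index. *JMLR*, 24, 2023.

## A. Axioms of the Myerson-Taylor Index

An *index* on $G$ assigns scores $\mathcal I_S(f)$ to each model $f$. A node $i$ is *restricted null* if $f(U)=f|_E(U\setminus i)+f(i)$ for all connected $U\ni i$.

- **L** (Linearity). The map $f\mapsto\mathcal I(f)$ is linear.
- **RNP** (Restricted Null Player). If $i$ is restricted null, then $\mathcal I_i(f)=f(i)$, and $\mathcal I_S(f)=0$ for $S\supsetneq\{i\}$.
- **CF** (Coalitional Fairness). If $f_1$ and $f_2$ differ only at one set $T\in\mathcal C$, then $\mathcal I_S(f_1)-\mathcal I_S(f_2)$ is the same for all $S\subseteq T$ of a given size.
- **ID** (Interaction Distribution). If $S\subsetneq T\in\mathcal C$ and $|S|<k$, then $\mathcal I_S(u_T)=0$.
- **CE** (Component Efficiency). For each $C\in\zeta(V)$, we have $\sum_{S\subseteq C}\mathcal I_S(f)=f(C)$.

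**Theorem A.1** (Bui et al., 2024). *On the space of all models, $\Psi$ is the only index satisfying these five axioms.*

## B. Proofs

### B.1. Uniqueness

**Lemma B.1** (Owen, 1986). *A set function is componentwise if and only if its dividends vanish outside $\mathcal C$.*

*Proof.* A componentwise function is specified freely by its values on $\mathcal C$, so these functions form a space of dimension $|\mathcal C|$. The functions $u_T$ with $T\in\mathcal C$ are componentwise and linearly independent. Hence they are a basis. ∎

Definition 4.1 says exactly that $I_S$ is componentwise and vanishes on sets not containing $S$. So explainers correspond bijectively to arrays of dividends $\widehat I_S(T)$ with $S\subseteq T\in\mathcal C$, all other dividends being zero. In particular, $I_S(S)=\widehat I_S(S)$. By (1),
$$
\begin{aligned}
\widehat\eta(T)&=\sum_S\widehat I_S(T)-a_T,\\
\widehat\beta_{A,B}(T)&=\mathbf 1[A\cup B\subseteq T]\,\big(\widehat I_A(T)-\widehat I_B(T)\big),\\
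\widehat\tau_S(T)&=\mathbf 1[T\ne S]\,\widehat I_S(T).
\end{aligned}\tag{5}
$$
All defects are thus componentwise. Each axiom holds if and only if the corresponding dividends in (5) vanish. For **BI**, this equivalence holds separately for each pair $A,B$.

**Proposition B.2.** *The Myerson-Taylor explainer satisfies* **EF**, **BI** *and* **LO**.

*Proof.* Its dividends are $a_Tw_S(T)$. By (3), these make all three expressions in (5) zero. ∎

The next lemma is the connectivity of token graphs (Fabila-Monroy et al., 2012).

**Lemma B.3.** *Any two $k$-subsets of a set $T\in\mathcal C$ are joined by a chain of $k$-subsets of $T$ in which consecutive members are neighbors.*

*Proof.* The transpositions along the edges of $G[T]$ generate the symmetric group on $T$. Each of them either fixes a given $k$-subset or sends it to a neighbor. ∎

*Proof of Theorem 5.1.* Existence is Proposition B.2. Suppose that $I$ satisfies **EF**, **LO** and (4), and fix $T\in\mathcal C$. By **LO**, $\widehat I_S(T)=0$ whenever $|S|<k$ and $S\ne T$.

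If $|T|<k$, then **EF** gives $\widehat I_T(T)=a_T$. If $|T|\ge k$, then (5) and Lemma B.3 show that $\widehat I_A(T)$ is the same for all $A\subseteq T$. By **EF**, this value is $a_T/\binom{|T|}k$. In both cases $\widehat I_S(T)=a_Tw_S(T)$ for all $S$. ∎

### B.2. Comparison with the five axioms

By (1) and Lemma B.1, a node $i$ is restricted null exactly when $a_T=0$ for all $T\supsetneq\{i\}$.

Let $e_T$ be the model that equals one at $T$ and zero elsewhere. For $T\in\mathcal C$, let $\partial T$ be the set of nodes outside $T$ that are adjacent to $T$. Then
$$
e_T|_E(U)=\mathbf 1[T\in\zeta(U)]=\sum_{W\subseteq\partial T}(-1)^{|W|}u_{T\cup W}(U).\tag{6}
$$

Formula (3) now shows that $\Psi$ satisfies **L**, **RNP**, **ID** and **CE**. It satisfies **CF** because all dividends in (6) lie on supersets of $T$, where $w_{S_1}=w_{S_2}$ for $S_1,S_2\subseteq T$ of equal size. (At this step Bui et al. identify $e_T$ with $u_T$. The two differ unless $T=V$, and (6) repairs the step.)

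*Proof of Proposition 5.2.* If a model $h$ vanishes on $\mathcal C$, then every node is restricted null for $h$, so $\mathcal I(h)=0$. By **L**, we get $\mathcal I(f)=\mathcal I(f|_E)=\mathcal I(f^V)$. Moreover,
$$
\mathcal I_S(f^U)=\sum_{T\in\mathcal C,\;T\subseteq U}a_T\,c_S(T),\qquad\text{where }c_S(T)=\mathcal I_S(u_T).
$$
Every node $i\notin T$ is restricted null for $u_T$, and $u_T(i)=0$. Hence $c_S(T)=0$ unless $S\subseteq T$, and $I$ is an explainer with dividends $a_Tc_S(T)$.

By (5), **CE** gives **EF** and **ID** gives **LO**. For **BI**, let $A,B\subseteq T\in\mathcal C$ and write $u_T=\sum_{K\supseteq T}e_K$. If $K$ is disconnected, then $\mathcal I(e_K)=0$. If $K$ is connected, then **CF** applied to $e_K$ and $0$ gives $\mathcal I_A(e_K)=\mathcal I_B(e_K)$. Therefore $c_A(T)=c_B(T)$. ∎

*Proof of Proposition 5.3.* Let $\mathcal R$ be the family of $T\in\mathcal C$ for which $G[T]$ has radius at most $\ell$. We first show that
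$$
f\in\mathcal M_\ell\iff a_T=0\text{ for all }T\notin\mathcal R.
$$
For a fixed $v$, consider the space of functions $U\mapsto\mathbf 1[v\in U]\,g_v(N_\ell^U(v))$. Its dimension is the number of possible balls, that is, of sets $T\ni v$ with $N^T_\ell(v)=T$. For each such $T$, the space contains $u_T$, because $T\subseteq U$ if and only if $v\in U$ and $T\subseteq N^U_\ell(v)$. These $u_T$ are therefore a basis. Summing over $v$ proves the claim.

If $\mathcal R=\mathcal C$, then $\mathcal M_\ell$ contains every model, and uniqueness follows from Proposition 5.2 and Theorem 5.1.

Otherwise, choose a minimal $K\in\mathcal C\setminus\mathcal R$. A connected graph on $s$ nodes has radius at most $s/2$, so $|K|\ge2\ell+2$. Deleting a leaf of a spanning tree of $G[K]$ leaves a set $T_0\in\mathcal R$ with $|T_0|>k$. Call $T\in\mathcal R$ *testable* if $e_T\in\mathcal M_\ell$. The expansion (6) for $T_0$ contains $u_K$, so $T_0$ is not testable.

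For each $T\in\mathcal R$ we define a vector $(P_A(T))_A$ that is supported on the $k$-subsets of $T$ and sums to zero. We proceed in order of decreasing $|T|$.

- For $T=T_0$, take any such nonzero vector.
- For every other non-testable $T$, take zero.
- For testable $T$, take the unique such vector that makes $\sum_{W\subseteq\partial T}(-1)^{|W|}P_A(T\cup W)$ constant over $A\subseteq T$. The terms with $W\ne\emptyset$ are already defined, since $T\cup W\in\mathcal R$.

On $\mathcal M_\ell$, put $\mathcal I_A(f)=\Psi_A(f)+\sum_{T\in\mathcal R}a_TP_A(T)$, and put $\mathcal I_S=\Psi_S$ for $|S|<k$. This index satisfies **L** and **ID**. It satisfies **CE** because each $P(T)$ sums to zero and each $T$ lies in one component. It satisfies **RNP** because $P_A(T)\ne0$ requires $A\subsetneq T$. Two models of $\mathcal M_\ell$ that differ only at $T\in\mathcal C$ differ by a nonzero multiple of $e_T$, so $T$ is testable and **CF** holds by construction. Finally, $\mathcal I(u_{T_0})\ne\Psi(u_{T_0})$. ∎

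### B.3. Stability

**Lemma B.4** (Error identity). *For any explainer, put $\tau=\sum_{|S|<k}\tau_S$. Then*
$$
\begin{aligned}
I_S(V)-\Psi_S(f)&=\Psi_S(\eta-\tau)+\tau_S(V)\qquad(|S|<k),\\
I_A(V)-\Psi_A(f)&=\Psi_A(\eta-\tau)+\sum_{B\ne A}\mathbb E\,\beta_{A,B}(U_A).
\end{aligned}
$$

*Proof.* Consider the componentwise function
$$
g=f|_E+\eta-\tau=\sum_{|S|<k}I_S(S)\,u_S+\sum_BI_B.
$$
For $|S|<k$ we have $\Psi_S(g)=\widehat g(S)=I_S(S)$. Since $I_S(V)=I_S(S)+\tau_S(V)$, the first identity follows.

For $T\supseteq A$ we have $\widehat g(T)=\sum_{B\subseteq T}\widehat I_B(T)$. Hence (5) gives
$$
\binom{|T|}k\widehat I_A(T)=\widehat g(T)+\sum_{B\ne A}\widehat\beta_{A,B}(T).
$$
Divide by $\binom{|T|}k$ and sum over $T\supseteq A$. The left side becomes $I_A(V)$, and the first term on the right becomes $\Psi_A(g)$. The dividends of $\beta_{A,B}$ lie on supersets of $A$, so by (2) its term becomes $\mathbb E\,\beta_{A,B}(U_A)$. ∎

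*Proof of Theorem 6.1.* Fix $A$. For $B\ne A$ put $x_B=u_{A\cup B}|_E$, and put $x_A=0$. For $B\neq A$, the function $x_B(U)$ indicates whether $A\cup B$ lies in one component of $U$. Thus $\kappa_A=\sum_B\mathbb E\,x_B(U_A)$.

*(i)* The index $\Psi$ uses only values on $\mathcal C$. There $|\eta|\le\varepsilon_1$ and $|\tau|\le\varepsilon_3$, and $\tau$ vanishes on singletons. Hence
$$
|\Psi_S(\eta-\tau)|\le\lambda_S\varepsilon_1+\mu_S\varepsilon_3.
$$
The function $\beta_{A,B}$ is componentwise and vanishes on sets not containing $A\cup B$. So $|\beta_{A,B}(U)|\le\varepsilon_2x_B(U)$ for every $U\subseteq V$. In the same way, $|\tau_S(V)|\le\varepsilon_3$. Lemma B.4 now gives both bounds.

*(ii)* We first build an explainer $D$ for the zero model that violates only **BI**. Put $D_S=0$ for $|S|<k$. For $B\subseteq T\in\mathcal C$, put
$$
\widehat D_B(T)=\binom{|T|}k^{-1}\sum_{B'\subseteq T}\widehat x_{B'}(T)-\widehat x_B(T).
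$$
These dividends sum to zero over $B$, so $D$ satisfies **EF** and **LO**. The dividends of $x_B$ lie on connected supersets of $A\cup B$. By (1) and (5), the balance defects of $D$ are therefore
$$
\beta_{B,B'}=\nabla_Bx_{B'}-\nabla_{B'}x_B.
$$
In particular $\beta_{A,B}=x_B$, and Lemma B.4 gives $D_A(V)=\kappa_A$.

Each $\nabla_Bx_{B'}$ is an alternating sum of values in $\{0,1\}$, with $2^{k-1}$ terms of each sign. Thus $|\beta_{B,B'}|\le2^k$. There are two cases in which $\nabla_Bx_{B'}$ takes values in $\{0,1\}$, so that $|\beta_{B,B'}|\le1$.

- If $k=1$, this holds because $x_{B'}$ is monotone.
- If $\mathcal C$ is closed under nonempty intersections, then $x_{B'}$ is either zero or $u_K$, where $K$ is the smallest connected superset of $A\cup B'$. By (1), $\nabla_Bu_K$ is either zero or $u_K$.

In every case the balance defects of $cD$ are at most one.

Now let $h_1$ and $h_3$ attain the maxima that define $\lambda_A$ and $\mu_A$. Choose a node $i(U)\in U$ for each $U\in\mathcal C$. Let $Q$ be the explainer whose only possibly nonzero score on $U$ is $Q_{i(U)}(U)=-h_3(U)$. Put
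$$
I=\Psi(f+\varepsilon_1h_1+\varepsilon_3h_3;\,\cdot\,)+\varepsilon_3Q+c\,\varepsilon_2D.
$$
For $k=1$ the terms with $\varepsilon_3$ are absent. On $\mathcal C$ we have $\eta=\varepsilon_1h_1$. Since $h_3$ vanishes on singletons, we also have $\sum_{|S|<k}|\tau_S|=\varepsilon_3|h_3|$. The balance defects are those of $c\,\varepsilon_2D$. So $I$ is $\varepsilon$-consistent, and its error at $A$ is $\lambda_A\varepsilon_1+c\kappa_A\varepsilon_2+\mu_A\varepsilon_3$. ∎

*Proof of Proposition 6.2.* Let $|h|\le1$ and $i\in S$. Removing $i$ replaces one component by at most $\deg i$ components, so $|\nabla_i(h|_E)|\le1+\deg i$. Applying $\nabla_{S\setminus i}$ multiplies this bound by at most $2^{|S|-1}$. Definition 3.1 gives the bound on $\lambda_S$.

Next, $\kappa_A\le\mathbb E\binom{|U_A|}k-1$, with equality on the complete graph. Since $\Pr(|U_A|=k+r)=\binom{n-r-1}{k-1}/\binom nk$, Vandermonde's convolution gives
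$$
\mathbb E\binom{|U_A|}k=\binom nk^{-1}\sum_{r=0}^{n-k}\binom{k+r}k\binom{n-r-1}{k-1}=\binom{n+k}{2k}\Big/\binom nk.
$$

On a path, let $s\ge2$ be the number of nodes in the shortest subpath containing $A\cup B$. By (2), $B$ contributes $\binom sk^{-1}\le(k/s)^k$ to $\kappa_A$. The sets $B$ with $t<s\le2t$ all lie among at most $4t$ nodes, so there are at most $(4t)^k/k!$ of them. Together they contribute at most $(4k)^k/k!\le(4e)^k$. Sum over the $\lceil\log_2n\rceil$ powers of two $t<n$. ∎

## C. Additional Results

### C.1. Edge fairness and weighted networks

Deleting an edge usually changes the output of a GNN. We therefore consider a *network model*, which assigns a value $f(H)$ to every nonempty connected subgraph $H$ of $G$, induced or not. Edge weights stay attached to their edges, and $f$ may depend on them arbitrarily.

A *network explainer* assigns scores $I_S(H)$ on these subgraphs and is extended to disconnected ones as in Definition 4.1. For any subgraph $H$ and $T\subseteq V(H)$, let $f_H(T)$ be the sum of $f$ over the components of $H[T]$. Put
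$$
\Psi_S(f;H)=\sum_{T\subseteq V(H)}\widehat{f_H}(T)\,w_S(T).
$$
For connected $H$, **EF** now reads $\sum_SI_S(H)=f(H)$, and **LO** reads $I_S(H)=I_S(H[S])$ for $|S|<k$. We replace **BI** by the top-order part of the fairness property of Bui et al.

**Axiom 4** (Fairness - **F**). If $H$ is connected and $A,B\subseteq V(H)$ are neighbors via an edge $ij$ of $H$, then
$$
I_A(H)-I_A(H-ij)=I_B(H)-I_B(H-ij).
$$

**Theorem C.1.** *For every network model $f$, the only network explainer satisfying* **EF**, **F** *and* **LO** *is $\Psi(f;\cdot)$.*

*Proof.* By Lemma B.1 applied to $H$, the scores $\Psi(f;H)$ respect the componentwise convention. They satisfy **EF** and **LO** by (3). The function $f_H-f_{H-ij}$ vanishes on sets not containing both $i$ and $j$, and so do its dividends. On sets containing both nodes we have $w_A=w_B$. This proves **F**.

For uniqueness, let $D$ be the difference of two solutions. Suppose that $D\ne0$, and choose a connected $H$ with $D(H)\ne0$ and $|V(H)|+|E(H)|$ minimal. If $|S|<k$ and $S\ne V(H)$, then $D_S(H)=D_S(H[S])=0$.

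When $|V(H)|<k$, **EF** makes the one remaining score zero. Otherwise, **F** and minimality give $D_A(H)=D_B(H)$ for all neighbors in $H$. By Lemma B.3, all top-order entries of $D(H)$ are equal, and by **EF** they vanish. Both cases contradict $D(H)\ne0$. ∎

### C.2. Instability of edge-by-edge axioms

**Proposition C.2.** *Let $m\ge k$ and $\varepsilon>0$. In each setting below, every model has an explainer that satisfies* **EF** *and* **LO** *exactly and has error at least $3^{m-k+1}\varepsilon/8$ in some top-order score on $G$.*

*(a) The graph consists of $m$ paths $p\,s_v\,t_v\,q$ sharing the ends $p,q$, so $n=2m+2$. Every equation (4) holds within $\varepsilon$.*

*(b) The graph consists of $m$ paths $p\,s_v\,q$ sharing the ends $p,q$, so $n=m+2$. The model and explainer are of network type, and every equation of* **F** *holds within $\varepsilon$.*

*Proof.* An *input* is a node set in (a) and a subgraph in (b). Let $\sigma$ indicate that both $p$ and $q$ are present in it. Let $\alpha_v,\gamma_v\in\{0,1\}$ indicate the presence of the nodes $s_v,t_v$ in (a), and of the edges $ps_v,s_vq$ in (b). Put $y_v=-2\alpha_v$ and $z_v=1-2\alpha_v-2\gamma_v$. On all inputs, define
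$$
X_A=\sigma\prod_{v:\,s_v\in A}y_v\prod_{v:\,s_v\notin A}z_v\quad\text{if }A\subseteq\{p,s_1,\dots,s_m\},
$$
and $X_A=0$ for all other $A$.

The scores $X$ satisfy (4) in case (a) and **F** in case (b). Indeed, for neighbors via $ps_v$, the two scores are $bz_v$ and $by_v$ with a common factor $b$, possibly zero. Both sides of the equation then equal $-2b$. For neighbors via another edge of the $v$-th path, one score is identically zero. The other is either identically zero or independent of $\gamma_v$, and both sides vanish.

Call an input *linked* if $p$ and $q$ lie in one of its components. Let $Y=X$ on linked inputs and $Y=0$ on the others, with all lower-order scores zero. Then $Y$ obeys the componentwise convention. In (a), every linked input is connected. In (b), the remaining components of a linked input are isolated nodes $s_v$, which have $y_v=0$ and $z_v=1$.

On an unlinked input, either $\sigma=0$ or all $|z_v|=1$, so $|X_A|\le2^k$. For an equation based at an unlinked input, all four terms of $Y$ vanish. For one based at a linked input, at most two terms of $Y$ differ from those of $X$. So $Y$ violates each equation by at most $2^{k+1}$.

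Let $h=\sum_AY_A$, viewed as a model, and put $D=Y-\Psi(h;\cdot)$. Then $D$ satisfies **EF** for the zero model, satisfies **LO**, and has the same violations as $Y$.

Let $W=\{s_1,\dots,s_{k-1}\}$. The model $h$ vanishes unless both $p$ and $q$ are present. Hence the dividends of its restriction lie on supersets of $\{p,q\}$, and $\Psi(h;\cdot)$ gives $W\cup p$ and $W\cup q$ equal scores on $G$. On $G$ we have $y_v=-2$ and $z_v=-3$, so
$$
|D_{W\cup p}-D_{W\cup q}|=2^{k-1}3^{m-k+1}.
$$
The explainer $\Psi(f;\cdot)+2^{-k-1}\varepsilon D$ therefore has the required error at $W\cup p$ or at $W\cup q$. ∎

### C.3. Independence of the axioms

**Proposition C.3.** *Suppose that $k\ge2$ and that $G$ has a component with more than $k$ nodes. If* **BI** *or* **LO** *is dropped, or if* **EF** *is waived at a single set $T\in\mathcal C$, then the scores $I_S(V)$ are no longer determined.*

*Proof.* To violate only **BI**, add to the Myerson-Taylor explainer the explainer $D$ from the proof of Theorem 6.1, with $A$ in that component. Then $D_A(V)=\kappa_A>0$.

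To violate only **LO**, choose an edge $ij$, add $u_{\{i,j\}}$ to the score of $i$, and subtract it from the score of $j$.

Finally, $\Psi(f+e_T;\cdot)$ satisfies every equation except **EF** at $T$. If $|T|<k$, then $\Psi_T(e_T)=1$. Otherwise, for any $A\subseteq T$, equation (6) gives $\Psi_A(e_T)=\Pr(T\in\zeta(U_A))>0$. ∎
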